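# The Hybrid Proximal-Point Method with Constant Parameters Has Complexity Exponent 6/5 in Euclidean 3-Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the hybrid proximal-point method of Wattanawitoon and Kumam needs, in the worst case, to reach relative residual $\varepsilon$. The space is Euclidean, the step and relaxation parameters are constant, and the anchor weights are at most $\varepsilon^5$. Up to logarithmic factors, the answer is $\varepsilon^{-1}$ in $\mathbb R^2$ and $\varepsilon^{-6/5}$ in $\mathbb R^3$. In $\mathbb R^d$ we prove a lower bound with exponent $2-O(\log d/d)$. The examples are variational inequalities for a single inverse-strongly monotone operator. The same bounds hold for the shrinking projection method for a nonexpansive mapping.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of the Euclidean space $\mathbb R^d$, with metric projection $P_C$. Let $T$ be maximal monotone, let $A:C\to\mathbb R^d$ be $\alpha$-inverse-strongly monotone, let $\Theta$ be a bifunction satisfying conditions (A1)–(A4) of [1], and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. The problem is to find a point of
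$$F=\mathrm{VI}(C,A)\cap T^{-1}0\cap \mathrm{MEP}(\Theta,\varphi)\neq\emptyset ,$$
that is, a common solution of a variational inequality, an inclusion and a mixed equilibrium problem. We write $J_r=(I+rT)^{-1}$, and $K_r$ for the resolvent of the mixed equilibrium problem. The latter is a nonexpansive mapping into $C$ with fixed point set $\mathrm{MEP}(\Theta,\varphi)$ [1, Lemma 2.14].

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method for a nonexpansive mapping $S:C\to C$. Its basic form is $C_1=C$ and
$$x_n=P_{C_n}x_0,\qquad C_{n+1}=\{z\in C_n:\|z-Sx_n\|\le\|z-x_n\|\}.\tag{1.1}$$

In 2011, Wattanawitoon and Kumam [1] combined this method with the three problems above and with an anchor of Halpern type. In Euclidean space and with constant parameters, their algorithm is $C_1=C$ and
$$\begin{aligned}
x_n&=P_{C_n}x_0,\qquad z_n=\beta x_n+(1-\beta)J_rP_C(x_n-\lambda Ax_n),\\
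u_n&=K_r(\alpha_nx_1+(1-\alpha_n)z_n),\\
C_{n+1}&=\{z\in C_n:\|z-u_n\|^2\le\alpha_n\|z-x_1\|^2+(1-\alpha_n)\|z-x_n\|^2\}.
\end{aligned}\tag{1.2}$$
Here $0<\beta<1$, $r>0$, $0<\lambda<\alpha/2$, and $\|Ay\|\le\|Ay-Au\|$ for $y\in C$, $u\in F$. They proved that $x_n\to P_Fx_0$ if $\alpha_n\to0$. Their proof rests on the fact that the residual $\|x_n-u_n\|$ tends to zero, and it gives no rate.

Let $N_d(\varepsilon)$ be the largest $N$ for which some run of (1.2) in $\mathbb R^d$, with $0\le\alpha_n\le\varepsilon^5$, satisfies
$$\|x_n-u_n\|>\varepsilon\operatorname{dist}(x_0,F)\quad\text{for every }n\le N.\tag{1.3}$$
The data may depend on $\varepsilon$. Some restriction on the weights is needed, because $x_{n+1}=x_n$ whenever $\|x_n-u_n\|^2\le\alpha_n\|x_n-x_1\|^2$.

The usual telescoping argument gives $N_d(\varepsilon)=O(\varepsilon^{-2})$, uniformly in $d$. For comparison, Gu and Yang [3] showed in 2020 that the plain proximal point algorithm can need order $\varepsilon^{-2}$ steps already in the plane. Lieder [4] showed in 2021 that Halpern's iteration needs only $O(\varepsilon^{-1})$ steps in any Hilbert space.

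Recently, Balasundaram, Mahendran and Vaze [5, 6] obtained dimension-dependent bounds for projected gradient steps on nested convex sets, using area and perimeter in the plane and the removal of caps in layers. There an adversary chooses the sets. In (1.2) the cuts come from fixed monotone operators, and under (1.3) none of them may be shallow.

In this paper we prove that, for small $\varepsilon$,
$$c\,\varepsilon^{-6/5}\le N_3(\varepsilon)\le c'\varepsilon^{-6/5}\log^8(1/\varepsilon),$$
whereas the exponent in the plane is $1$. We also prove lower bounds whose exponents tend to $2$ as $d\to\infty$. Hence no exponent below $2$ is valid in all finite dimensions, even with constants depending on the dimension. We do not determine the exponent for $d\ge4$.

The proofs borrow Browder's path [7], a net argument in the manner of Dudley [8], the volume argument familiar from cutting-plane methods, and the device of prescribing an operator at finitely many points and extending it, as in [3].

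## 2. Preliminaries

Throughout, $\varepsilon$ is sufficiently small, $\eta=\varepsilon/3$ and $\mathcal L=\log(1/\varepsilon)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

In Lemmas 2.2–2.4 and Section 3 we fix a run satisfying (1.3), and all indices are at most $N$. We normalize so that $x_0=0$ and $p=P_F0$ has norm $1$. The mapping
$$S=K_r\bigl(\beta I+(1-\beta)J_rP_C(I-\lambda A)\bigr)P_C:\mathbb R^d\to C$$
is nonexpansive and fixes $p$. Convexity of $\|\cdot\|^2$ gives $p\in C_n$ for all $n$. For $z\in C_n$,
$$\langle z-x_n,x_n\rangle\ge0,\qquad\|z-x_n\|^2\le\|z\|^2-\|x_n\|^2.\tag{2.1}$$
So $\|x_n\|$, $\|x_n-p\|$ and $\|x_n-x_m\|$ are at most $1$, and $\|u_n-Sx_n\|\le\alpha_n\|x_1-z_n\|\le2\varepsilon^5$.

The $n$th cut is $f_n\le0$, where $f_n(z)=e_n-\langle z-x_n,\xi_n\rangle$, $\|\xi_n\|=1$, and
$$e_n=\frac{\|x_n-u_n\|^2-\alpha_n\|x_n-x_1\|^2}{2\|u_n-\alpha_nx_1-(1-\alpha_n)x_n\|}\ge\frac{\|x_n-u_n\|}3 .$$
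Since $f_i(p)\le0$, we have $f_i(x_n)\le1$ for all $i,n$. Moreover,
$$\eta\le e_n\le1,\qquad \varepsilon/2\le\|x_n-Sx_n\|\le4e_n.\tag{2.2}$$
Put $t_n=\|x_n\|$, and $\nu_n=x_n/t_n$ for $n\ge2$. For $2\le n<m$, (2.1) gives $t_m-t_n\ge\eta^2/2$ and
$$0\le\langle x_m-x_n,\nu_n\rangle\le t_m-t_n\le\langle x_m-x_n,\nu_m\rangle\le2(t_m-t_n).\tag{2.3}$$

**Lemma 2.1.** *Suppose $\theta_nX_{nm}+Y_{nm}\ge\delta$ for $n<m$ in an index set, where $|\theta_n|,|X_{nm}|\lesssim1$, $Y_{nm}\ge0$ and $\delta\gtrsim\eta$. Then the set splits into $O(\mathcal L)$ classes, on each of which $\theta X_{nm}+Y_{nm}\ge\delta/2$ for a single $\theta=O(1)$.*

*Proof.* If $|\theta_n|\sup|X|\le\delta/2$, use $\theta=0$. Otherwise choose $\theta=\pm2^j$ with $\theta/\theta_n\in[1/2,1]$, and multiply the inequality by this ratio. □

**Lemma 2.2.** *Let $\eta\le\delta\le1$. The points $x_n$ with $n\ge2$ and $e_n<2\delta$ can be covered by balls with radii $w_j\ge\sqrt\delta$ such that $\sum_jw_j^{3/2}\lesssim\delta^{1/4}\mathcal L$.*

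*Proof.* For $\mu>0$ let $v_\mu$ be the fixed point of the contraction $S/(1+\mu)$. This is Browder's path. Put $\rho_\mu=\|Sv_\mu-v_\mu\|=\mu\|v_\mu\|$. Monotonicity of $I-S$ gives $\|v_\mu\|^2+\|v_\mu-p\|^2\le1$, so $\rho_\mu\le\min(\mu,2)$. It also gives
$$(\mu+\mu')\|v_\mu-v_{\mu'}\|^2\le(\mu'-\mu)(\|v_\mu\|^2-\|v_{\mu'}\|^2).$$
Thus the path is continuous and $\|v_\mu\|$ is nonincreasing. By the Cauchy–Schwarz inequality, the arc over $[\mu,\mu']\subset[\mu,2\mu]$ has length at most $(\|v_\mu\|^2-\|v_{\mu'}\|^2)^{1/2}$.

Suppose that $v=v_\mu$ satisfies $\rho_\mu\ge(\varepsilon/30)^2$ and $t_i\le\|v\|\le t_n$ for all $i<n$. For these $i$,
$$\|Sv-u_i\|\le\|v-x_i\|+2\varepsilon^5,\qquad\|Sv-x_i\|^2\ge\|v-x_i\|^2+\rho_\mu^2 .$$
As $\varepsilon$ is small, it follows that $Sv\in C_n$. Then (2.1) gives $\|x_n-Sv\|^2\le(\|v\|+\rho_\mu)^2-\|v\|^2\le4\rho_\mu$, whence
$$\|x_n-v\|\le4\sqrt{\rho_\mu},\qquad\|x_n-Sx_n\|\le6\sqrt{\rho_\mu}.\tag{2.4}$$

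As $\mu\to\infty$, we have $v_\mu\to0$ and $\rho_\mu\to\|S0\|=\|Sx_1\|\ge\|Sx_1-x_1\|\ge\varepsilon/2$. Let $\mu_*\gtrsim\varepsilon^2$ be the largest $\mu$ with $\rho_\mu=(\varepsilon/30)^2$. No $t_n$ reaches $\|v_{\mu_*}\|$, since at the first such index (2.4) would contradict (2.2). So for each $n\ge2$ there is $\mu_n>\mu_*$ with
$$\|v_{\mu_n}\|=t_n,\qquad\|x_n-v_{\mu_n}\|\le4\sqrt{\mu_n}.$$

If $e_n<2\delta$ and $\mu\le\mu_n$, monotonicity of $I-S$ yields
$$\tfrac\mu2\bigl(\|v_\mu-x_n\|^2+\|v_\mu\|^2-t_n^2\bigr)=\mu\langle v_\mu-x_n,v_\mu\rangle\le8\delta\|v_\mu-x_n\|.$$
Hence $\|v_\mu-x_n\|$ and $(\|v_\mu\|^2-t_n^2)^{1/2}$ are both at most $16\delta/\mu$.

The points with $\mu_n\ge\delta^{2/3}$ therefore lie in one ball of radius $16\delta^{1/3}$. Divide the others into $O(\mathcal L)$ classes $\mu\le\mu_n<2\mu\le\delta^{2/3}$. Each class lies within $6\sqrt\mu$ of an arc of length at most $\min(1,16\delta/\mu)$. If $\mu\le\delta$, cover it by $O(\delta^{-1/2})$ balls of radius $7\sqrt\delta$. If $\mu>\delta$, use $O(\delta\mu^{-3/2})$ balls of radius $7\sqrt\mu$. Every class contributes $O(\delta^{1/4})$ to the sum. □

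In the next two lemmas $d=3$. Call $n\ge2$ *vertical* if the third coordinate of $\nu_n$ is largest in modulus. For such $n$, every vector $g$ has a decomposition $g=a\nu_n+\pi_ng$, where $|a|\le2\|g\|$ and $\pi_ng$ is *horizontal*, that is, has third coordinate zero.

**Lemma 2.3.** *Let $\delta,\Delta\in[\eta,1]$, and let $I$ be a set of vertical indices with $e_n<2\delta$. Suppose there are vectors with $\|g_n\|\le2$ and $\langle x_m-x_n,g_n\rangle\ge\Delta$ for $n<m$ in $I$. Then*
$$|I|\lesssim\mathcal L^2(\Delta^{-1}+\delta^{1/4}\Delta^{-3/2}).$$

*Proof.* Apply Lemma 2.2 with $\max(\delta,\Delta^2)$ in place of $\delta$. It remains to show that a ball of radius $w\ge\Delta$ contains $O(\mathcal L(w/\Delta)^{3/2})$ of the points. Fix one point $x_o$ among them.

After splitting into two symmetric cases, write $\pi_ng_n=\theta_n(1,b_n,0)$ with $|b_n|\le1$. By (2.3) and Lemma 2.1, there are $O(\mathcal L)$ classes, on each of which the affine functions
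$$\ell_n(b)=w^{-1}\bigl(\theta\langle x_n-x_o,(1,b,0)\rangle+4(t_n-t_o)\bigr)$$
have bounded coefficients and satisfy $\ell_m(b_n)\ge\ell_n(b_n)+\gamma$ for $n<m$. Here $\gamma=\Delta/(2w)$.

Let $\sigma_n$ be the slope of $\ell_n$. Group the indices by the multiple $q$ of $\sqrt\gamma$ nearest to $b_n-\sigma_n$. There are $O(\gamma^{-1/2})$ groups. Within a group, the bounded numbers $V_n=\max_b(\ell_n(b)-(b-q)^2/2)$ satisfy
$$V_m\ge V_n+\gamma-(b_n-\sigma_n-q)^2/2\ge V_n+\gamma/2\qquad(n<m).$$
So each group has $O(1/\gamma)$ members. □

The point $x_n$ also has least norm in the polytope $\operatorname{conv}\{x_1,\dots,x_N\}\cap\{f_i\le0,\ i<n\}$. By Carathéodory's theorem, $\nu_n$ is a nonnegative combination of at most three inner normals of active constraints. Fix such a representation. Let $\kappa_{ni}$ be the coefficient of $\xi_i$, and put $\Omega(a,n)=\sum_{a\le i<n}\kappa_{ni}$. By feasibility and (2.3),
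$$0\le\sum_{i\in I}\kappa_{ni}\langle x_m-x_n,\xi_i\rangle\le t_m-t_n\qquad(m\ge n,\ I\text{ arbitrary}),\tag{2.5}$$
$$\langle x_n-x_m,\nu_n\rangle\le\sum_{i\ge a}\kappa_{ni}\langle x_n-x_m,\xi_i\rangle=\sum_{i\ge a}\kappa_{ni}f_i(x_m)\qquad(a\le m\le n).\tag{2.6}$$

**Lemma 2.4.** *Every interval $[a,b]$ of indices with $a\ge2$ splits into $O(\mathcal L)$ subintervals such that $\Omega(i,n)\le60(t_b-t_a)/\eta$ whenever $i\le n$ lie in the same subinterval.*

*Proof.* Let $Q_n$ be the closed $\eta/20$-neighbourhood of $\operatorname{conv}\{x_n,\dots,x_b\}$. Its volume is nonincreasing in $n$ and lies between constant multiples of $\eta^3$ and $1$. Group the indices by $\lfloor\log_2\operatorname{vol}Q_n\rfloor$.

Suppose $a\le i<n$ and $\kappa_{ni}>20(t_b-t_a)/\eta$. By (2.5), $Q_n$ lies in the slab $-\eta/20\le\langle z-x_n,\xi_i\rangle\le\eta/10$. So it has a section parallel to the slab with area at least $20\operatorname{vol}Q_n/(3\eta)$. Since $\langle x_i-x_n,\xi_i\rangle=-e_i\le-\eta$, the cone over this section with apex $x_i$ has volume at least $\frac{19}9\operatorname{vol}Q_n$. The cone lies in $Q_i$, so $i$ and $n$ belong to different groups. At most three coefficients $\kappa_{ni}$ are nonzero, and the claim follows. □

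For the lower bounds, write points of $\mathbb R^d$ as $(h,y)$ with $h\in\mathbb R$. An *upper half-space* is a set $\{h-\langle g,y\rangle\ge c\}$ with $\|g\|\le1$. We call $g$ its *slope* and $c-h+\langle g,y\rangle$ its *violation* at $(h,y)$.

**Lemma 2.5.** *Let $C$ be a nonempty intersection of upper half-spaces, and let $G_1,\dots,G_N$ be upper half-spaces with slopes $g_n$. Let $x_n=(h_n,y_n)$ be the point of least norm in $C\cap G_1\cap\dots\cap G_{n-1}$. Suppose that, for $n,m\le N$, we have $\|x_n\|\le5/2$ and*

*(i) $x_n$ violates $G_n$ by exactly $\varepsilon(1+\|g_n\|^2)$;*

*(ii) $\langle y_n-y_m,g_n-g_m\rangle\ge10\varepsilon\|g_n-g_m\|^2$.*

*Then $N_d(\varepsilon/4)\ge N$. This is witnessed with $T=0$, $\Theta=0$, $\varphi=0$, $\alpha=1$, $\lambda=2/5$ and $\beta=1/2$, both for $\alpha_n=0$ and for all sufficiently small positive weights.*

*Proof.* Let $p=(4,0)$. Then $\langle p-x_n,(1,-g)\rangle>2/5$ whenever $\|g\|\le1$. So $p\in C$, and $p$ is interior to every $G_n$. Put $Ap=0$ and $Ax_n=-10\varepsilon(1,-g_n)$. The preceding inequality and (ii) show that $I-2A$ is nonexpansive on this finite set.

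By Kirszbraun's theorem [9], a nonexpansive mapping from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$. Thus $A$ extends to a $1$-inverse-strongly monotone operator. We have $p\in F$, and every $u\in F$ satisfies $\|Au\|^2\le\langle u-p,Au\rangle\le0$. So all the hypotheses of (1.2) hold.

Take $x_0=0$ and $\alpha_n=0$. Since $(1,-g_n)$ is a recession direction of $C$, induction gives $u_n=x_n+2\varepsilon(1,-g_n)$, and by (i) the $n$th cut is $G_n$. The first $N$ residuals are at least $2\varepsilon$, while $\operatorname{dist}(0,F)\le4$. Finally, $p$ satisfies the cuts strictly, so the first $N$ steps depend continuously on the weights at zero. □

## 3. Upper Bound Theorem

In this section we bound the number of iterations in dimension three, and record the elementary planar case for comparison.

**Theorem 3.1.** *For small $\varepsilon$, one has $N_3(\varepsilon)\lesssim\varepsilon^{-6/5}\log^8(1/\varepsilon)$.*

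*Proof.* Divide $[0,1]$ into intervals of length at most $\eta/1000$, group the indices $n\ge2$ by the interval containing $t_n$, and apply Lemma 2.4 to each group. We obtain $O(\mathcal L/\eta)$ intervals of indices, called *windows*. Within a window,
$$|t_m-t_n|\le\eta/1000,\qquad\Omega(a,n)\le0.06.\tag{3.1}$$
For $n$ in a window $W$, put $D_n=\max_{i\in W}f_i(x_n)$. Let $\Lambda=\eta^{-1/10}$.

*Step 1. A window contains $O(\Lambda^2\mathcal L^4)$ indices with $D_n\le\Lambda\eta$.*

Let $I_1$ be the set of these indices. For $a<n$ in $I_1$, (2.3) and (2.6) give
$$t_n-t_a\le\Lambda\eta\,\Omega(a,n).\tag{3.2}$$
Let $a_1=\min I_1$. Divide the later indices of the window into $O(\Lambda\mathcal L)$ intervals on which $t_n-t_{a_1}$ varies by a factor at most $1+1/(100\Lambda)$. This is possible because $\eta^2/2\le t_n-t_{a_1}\le1$. Split each interval by Lemma 2.4.

Let $I_2$ be the largest intersection of $I_1$ with one of the pieces, and let $a_2=\min I_2$. Then $|I_1|-1\lesssim\Lambda\mathcal L^2|I_2|$, and for $n\in I_2$,
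$$\Omega(a_2,n)\le\frac{60(t_n-t_{a_1})}{100\Lambda\eta}<\Omega(a_1,n).$$
Repeat the construction with $I_2$ to obtain $I_3$ and $a_3$. If $I_3$ contained an index $n>a_3$, we would have
$$\Omega(a_1,n)>\Omega(a_2,n)>\Omega(a_3,n)>0.$$
All three normals representing $\nu_n$ would then come from cuts in the window. This gives $1=\|\nu_n\|\le0.06$, a contradiction. So $|I_3|\le1$, which proves the claim.

These indices contribute $O(\eta^{-6/5}\mathcal L^5)$ in all.

*Step 2. Selection of separated points among the remaining indices.*

Discard the last index of each window. By symmetry of the coordinates it suffices to count vertical indices. Put $\xi_n'=\pi_n\xi_n$. For $m$ in the window of $n$, (2.3) and (3.1) give
$$|\langle x_m-x_n,\xi_n-\xi_n'\rangle|\le\eta/2.\tag{3.3}$$
Taking $m=n+1$ shows that $\|\xi_n'\|\ge\eta/2$, and clearly $\|\xi_n'\|\le3$. We may therefore restrict attention to one of $O(\mathcal L^3)$ classes on which
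$$\delta\le e_n<2\delta,\qquad\Delta<D_n\le2\Delta,\qquad\vartheta\le\|\xi_n'\|<2\vartheta.$$
Here $\eta\le\delta\le2\Delta$, $\Lambda\eta\le\Delta\le1$ and $\vartheta\ge\eta/2$.

In each window, take the first index $n$ of the class as a *leader*. Remove its *cluster*, which consists of the remaining indices $m\ge n$ of the class and window with $\langle x_m-x_n,\xi_n\rangle\le2\Delta$. Repeat until nothing remains.

For a leader $n$, choose $i$ in its window with $f_i(x_n)>\Delta$, and put $g_n=\xi_n+\xi_i$. For a later leader $m$,
$$\langle x_m-x_n,g_n\rangle=\langle x_m-x_n,\xi_n\rangle+f_i(x_n)-f_i(x_m)>\Delta.$$
Indeed, if $m$ is in a later window, the first term is nonnegative and $f_i(x_m)\le0$. If $m$ is in the same window, the first term exceeds $2\Delta$ and $f_i(x_m)\le2\Delta$. By Lemma 2.3, the total number of leaders is
$$O\bigl(\mathcal L^2(\Delta^{-1}+\delta^{1/4}\Delta^{-3/2})\bigr).\tag{3.4}$$

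*Step 3. A cluster has $O(\mathcal L^3\Delta/\delta)$ members.*

Let $n$ be its leader. For members $m,m'$, (3.3) gives
$$|\langle x_m-x_n,\xi_n'\rangle|\le3\Delta,\qquad\langle x_{m'}-x_m,\xi_m'\rangle\ge-2\Delta,\tag{3.5}$$
and the last inner product is at least $\delta/2$ if $m<m'$.

Let $\omega$ be a horizontal unit vector orthogonal to $\xi_n'$. Write $\xi_m'=a_m\xi_n'+b_m\omega$, so that $|a_m|\le2$. Split the cluster into $O(\mathcal L)$ parts. In one part $|b_m|\le\Delta$, and there we put $b=\Delta$. In each other part $b_m/b\in[1,2]$ for some $b$ with $|b|\ge\Delta$.

Fix a part and use the horizontal basis $E_1=\xi_n'/\Delta$, $E_2=b\omega/\Delta$. The coefficients of $\xi_m'/\Delta$ have modulus at most $2$, and
$$|\langle x_{m'}-x_m,E_j\rangle|\le14\qquad(j=1,2).\tag{3.6}$$
For $E_1$ this follows from (3.5). For $E_2$ it is trivial in the first part. In the other parts (3.5) gives $b\langle x_{m'}-x_m,\omega\rangle\ge-14\Delta$, and we may interchange $m$ and $m'$.

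Let $W$ be the window of the cluster, and put $\zeta_m=\pi_m\sum_{i\in W}\kappa_{mi}\xi_i$. By (3.1), the multiple of $\nu_m$ removed by $\pi_m$ has modulus at most $0.12$. So (2.3), (2.5) and (2.6) give, for $m<m'$,
$$|\langle x_{m'}-x_m,\zeta_m\rangle|\le2(t_{m'}-t_m),\qquad\langle x_{m'}-x_m,\zeta_{m'}\rangle\ge\tfrac12(t_{m'}-t_m).\tag{3.7}$$

Let $R_m$ be the larger modulus of the two coefficients of $\zeta_m$. Then $R_m\lesssim1/\eta$. By (3.6) and (3.7), $R_m\gtrsim\eta^2$ except possibly at the first index. Discard that index and split into $O(\mathcal L)$ further parts, on which $R\le R_m<2R$ and the larger coefficient belongs to a fixed basis vector, say $E_1$. By (3.6) and (3.7), $t_m$ varies by $O(R)$ on such a part.

We can now write $\xi_m'/\Delta=c_m\zeta_m/R+\theta_mE_2$ with $|c_m|\le2$ and $|\theta_m|\le4$. Therefore
$$\theta_m\langle x_{m'}-x_m,E_2\rangle+\frac{4(t_{m'}-t_m)}R\ge\frac\delta{2\Delta}\qquad(m<m').$$
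Apply Lemma 2.1, and sum over consecutive indices in each resulting class. The left side telescopes to $O(1)$, so the class has $O(\Delta/\delta)$ members. This proves the claim.

Multiplying by (3.4) and by the number of classes in Step 2 gives at most a constant times
$$\mathcal L^8\max_{\delta,\Delta}(\delta^{-1}+\delta^{-3/4}\Delta^{-1/2})\le\mathcal L^8\bigl(\eta^{-1}+\eta^{-3/4}(\Lambda\eta)^{-1/2}\bigr)\le2\mathcal L^8\eta^{-6/5}.\qquad\square$$

**Proposition 3.2.** *For small $\varepsilon$, one has $\varepsilon^{-1}\lesssim N_2(\varepsilon)\lesssim\varepsilon^{-1}\log(1/\varepsilon)$.*

*Proof.* By symmetry, consider the indices at which the second coordinate of $\nu_n$ is largest in modulus. Write $\xi_n=a_n\nu_n+\theta_n(1,0)$ with $|a_n|\le2$. For $n<m$,
$$\theta_n\langle x_m-x_n,(1,0)\rangle+2(t_m-t_n)\ge\eta.$$
Lemma 2.1 and telescoping give the upper bound. For the lower bound, use Lemma 2.5 with $C=\{h\ge1\}$ and $G_n=\{h\ge1+n\varepsilon\}$ for $n\le1/\varepsilon$. □

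## 4. Lower Bound Theorems

In this section we construct runs by means of Lemma 2.5. They involve only a variational inequality, and they persist for sufficiently small positive anchor weights.

The first example works in rounds. A nearly horizontal cut sends the iterate to one of $m$ short arcs of a circle. About $m$ cuts of small slope then drive it along this arc. After each of them, about $m$ steeper cuts push it back to the circle. The height rises by only about $\varepsilon$ in a round, and after $m$ rounds it has risen enough for the same arc to be used again.

**Theorem 4.1.** *For small $\varepsilon$, one has $N_3(\varepsilon)\gtrsim\varepsilon^{-6/5}$.*

*Proof. Step 1. Parameters.* We choose a small $c_1>0$, then a small $c_2>0$, and then a large multiple $m$ of $100$. Implied constants do not depend on $c_1,c_2$. Put
$$\varepsilon=c_2m^{-10},\qquad\vartheta=c_1m^{-2},\qquad L=0.99m,\qquad L'=0.98m.$$
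Define $\varepsilon_0,\varepsilon_1,\varepsilon_2$ and $\theta>0$ by
$$\varepsilon_1=\varepsilon(1+\vartheta^2),\qquad m\varepsilon_0=L\varepsilon_1=L'\varepsilon_2,\qquad\varepsilon_2=\varepsilon(1+\theta^2).$$
Then $\theta^2\to1/98$ as $m\to\infty$.

Choose angles $1/m=\phi_0<\dots<\phi_L=2/m$ with equally spaced cosines. Define $w$ by $\vartheta w(\cos\phi_j-\cos\phi_{j+1})=\varepsilon_1$. Then $\phi_{j+1}-\phi_j\asymp m^{-2}$ and $w\asymp\varepsilon m^5/c_1$.

Write $\mathbf e(\phi)=(\cos\phi,\sin\phi)$. For $i\in\mathbb Z$ let $a_i=\pi i+2\pi i/m$ and
$$\omega_i=\mathbf e(a_i),\qquad\omega_i^+=\mathbf e(a_i+\phi_0/2),\qquad\omega_{ij}=\mathbf e(a_i+\phi_j).$$
Since $4\mid m$, the $\omega_i$ run through all vertices of a regular $m$-gon with period $m$. The number $\chi=\langle\omega_{i+1}^+,\omega_{i+1,L}-\omega_{iL}\rangle$ is independent of $i$ and tends to $2$. Let $\tau$ be the smaller root of
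$$\varepsilon_0+\tau w\chi=\varepsilon(1+\tau^2).\tag{4.1}$$
Then $\tau w/\varepsilon\to1/200$, $\tau/\vartheta\asymp m^{-3}$ and $w/\tau\asymp c_2/c_1^2$. We choose $c_2$ so that $w\le\tau/100$.

*Step 2. The points and the cuts.* For $0\le j\le L$ and $0\le k\le L'$, define
$$\begin{aligned}
H_i&:\quad h+\tau\langle\omega_i^+,y-w\omega_{iL}\rangle\ge1+\varepsilon_0i,\\
H_{ij}&:\quad h-\vartheta\langle\omega_i,y-w\omega_{iL}\rangle\ge1+\varepsilon_0i-\varepsilon_1(L-j),\\
H_{ijk}&:\quad h-\theta(\langle\omega_{ij},y\rangle-w)\ge1+\varepsilon_0i-\varepsilon_2(L'-k).
\end{aligned}$$
Note that $H_{i0}=H_{i-m,L}$ and $H_{ij0}=H_{i-m,j,L'}$.

Let $x_{ijk}=(h,y)$ be the common point of the three boundary planes. With $\hat h=h-1-\varepsilon_0i$ and $v=y-w\omega_{ij}$, its equations are
$$\hat h=-\tau\langle\omega_i^+,v+w\omega_{ij}-w\omega_{iL}\rangle,\quad\vartheta\langle\omega_i,v\rangle=\hat h,\quad\theta\langle\omega_{ij},v\rangle=\hat h+\varepsilon_2(L'-k).\tag{4.2}$$
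The last two give $\|v\|\lesssim m|\hat h|/\vartheta+\varepsilon m^2$, and the first gives $|\hat h|\le\tau\|v\|+O(\varepsilon m^{-2})$. Since $\tau m/\vartheta\to0$, the same estimates for the homogeneous system show that (4.2) is uniquely solvable. We obtain
$$|\hat h|\lesssim\varepsilon m^{-2},\qquad\|v\|\lesssim\varepsilon m^2,\qquad|\langle\omega_{ij},v\rangle|\lesssim\varepsilon m.$$
For $(j,k)=(L,L')$ the solution is $\hat h=0$, $v=0$.

We claim that, if $c_1$ is small enough,
$$\theta(w-\langle\omega_{i'j'},y\rangle)\ge10\varepsilon m\quad\text{when }\omega_{i'j'}\ne\omega_{ij},\tag{4.3}$$
$$\langle\omega_{i'},y-w\omega_{i'L}\rangle\le0\quad\text{when }\omega_{i'}\ne\omega_i.\tag{4.4}$$
For (4.3), put $\psi=\|\omega_{ij}-\omega_{i'j'}\|\gtrsim m^{-2}$. Then
$$w-\langle\omega_{i'j'},y\rangle=w\psi^2/2+O(\varepsilon m+\psi\varepsilon m^2)=\psi^2\bigl(w/2+O(\varepsilon m^5)\bigr)\gtrsim\varepsilon m/c_1.$$
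For (4.4), note that $\langle\omega_{i'},y\rangle\le w\cos(4/m)+\|v\|\le w\cos(2/m)$.

Order the triples lexicographically, and assign a cut to each as follows.

| Type | Condition | Cut | Slope |
|---|---|---|---|
| 2 | $k<L'$ | $H_{i,j,k+1}$ | $\theta\omega_{ij}$ |
| 1 | $k=L'$, $j<L$ | $H_{i,j+1}$ | $\vartheta\omega_i$ |
| 0 | $k=L'$, $j=L$ | $H_{i+1}$ | $-\tau\omega_{i+1}^+$ |

The violations at $x_{ijk}$ are $\varepsilon_2$, $\varepsilon_1$ and $\varepsilon_0+\tau w\chi$, respectively. By (4.1), condition (i) of Lemma 2.5 holds. Let $C$ be the intersection of the cuts assigned to triples with $i<0$. The run consists of the triples with $0\le i<1/\varepsilon$. For these, $1-o(1)\le h\le2+o(1)$ and $\|y\|=o(1)$.

*Step 3. The point $x_{ijk}$ has least norm in the intersection of all earlier cuts.* Each of $H_i,H_{ij},H_{ijk}$ is an earlier cut, and it is contained in every earlier cut with the same slope. The other earlier cuts of types 2 and 1 hold at $x_{ijk}$ by (4.3) and (4.4). For $i'<i$, the inequality $H_{i'}$ holds with slack at least $\varepsilon_0-3\tau w-|\hat h|>0$. So the point is feasible.

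It remains to express it as a nonnegative combination of the three active normals, that is, to solve
$$\mu_0+\mu_1+\mu_2=h,\qquad\mu_0\tau\omega_i^+-\mu_1\vartheta\omega_i-\mu_2\theta\omega_{ij}=y.$$
Write $\omega_i^+=a\omega_i+b\omega_{ij}$ and $y=a'\omega_i+b'\omega_{ij}$. The sine rule gives $a,b\in[1/5,1]$. Also $|a'|,|b'|\le2w$, because $m\|v\|=o(w)$. Thus
$$\mu_1=(\mu_0\tau a-a')/\vartheta,\qquad\mu_2=(\mu_0\tau b-b')/\theta.$$
Substitution gives $\mu_0=h+o(1)>1/2$, and then $w\le\tau/100$ gives $\mu_1,\mu_2>0$.

*Step 4. Condition (ii).* Take two triples, with components $y,y'$ and assigned slopes $g\ne g'$. If both have type 0, then $g=(\tau/w)Uy$ and $g'=(\tau/w)Uy'$ for a fixed rotation $U$ through an angle $O(1/m)$. Hence
$$\langle y-y',g-g'\rangle\ge\frac w{2\tau}\|g-g'\|^2\ge10\varepsilon\|g-g'\|^2.$$

In the other cases it suffices to prove $\langle y-y',g-g'\rangle\ge\varepsilon/2$, since $40\theta^2<1/2$. Put $Q=\langle g,y-y'\rangle$. Equations (4.2)–(4.4) give the following bounds, according to the type of the first triple.

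- *Type 2.* If $\omega_{i'j'}\ne\omega_{ij}$, then $Q\ge10\varepsilon m$. Otherwise $k'=L'$, and $Q\ge\varepsilon-o(\varepsilon)$.
- *Type 1.* If $\omega_{i'}\ne\omega_i$, then $Q\ge\varepsilon-o(\varepsilon)$. Otherwise $Q=\varepsilon_1(j'-j)+o(\varepsilon)$.
- *Type 0.* We have $|Q|\le3\tau w\le\varepsilon/50$.

Add the bounds for the two orders of the pair. For types $(2,1)$ the sum is at least $8\varepsilon m$ if $\omega_{i'j'}\ne\omega_{ij}$, and at least $\varepsilon-o(\varepsilon)$ otherwise. For types $(2,2)$, $(2,0)$, $(1,1)$ and $(1,0)$ it is at least $49\varepsilon/50-o(\varepsilon)$, where the last case uses $j'=L>j$. So (ii) holds.

Lemma 2.5 gives $N_3(\varepsilon/4)\ge LL'/\varepsilon$, which is a constant multiple of $\varepsilon^{-6/5}$. Consecutive admissible values of $\varepsilon$ have bounded ratio, so the bound holds for all small $\varepsilon$. □

The second example nests rounds inside one another, using a new group of coordinates at each level.

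**Theorem 4.2.** *Let $q,R$ be positive integers and $d\ge2qR+1$. There is $c=c(q,R)>0$ such that, for small $\varepsilon$,*
$$N_d(\varepsilon)\ge c\,\varepsilon^{-\gamma},\qquad\gamma=1+\frac q{q+2}(1-2^{-R}).$$
*In particular, one may take $\gamma=2-O(\log d/d)$ as $d\to\infty$.*

*Proof. Step 1. Parameters.* We use coordinates $(h,y_1,\dots,y_R)$ with $y_l\in\mathbb R^{2q}$. Any further coordinates remain zero. Put $\sigma=1/(1000R)$. We choose $K$ large, then $c_2$ small, and then a large multiple $m$ of $1000R$. Implied constants depend only on $q,R$. For $1\le l\le R$, put
$$\varepsilon=c_2m^{-(q+2)2^R},\quad m_l=m^{2^{R-l}},\quad M_l=m_l^q,\quad L_l=(1-\sigma)M_l,$$
$$w_l=K\varepsilon m_l^{q+2},\qquad\tau_l=\sigma^2\varepsilon/w_l,\qquad\omega_l(i)=q^{-1/2}\bigl(\mathbf e(\pi i+2\pi i/m_l^s)\bigr)_{s=1}^q.$$
Terms with index $R+1$ are zero.

The unit vectors $\omega_l(i)$ have period $M_l$. If $i\not\equiv i'\pmod{M_l}$, consider the least $s$ with $m_l^s\nmid i-i'$. The $s$th angles then differ, modulo $2\pi$, by a nonzero multiple of $2\pi/m_l$. Hence
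$$1-\langle\omega_l(i),\omega_l(i')\rangle\gtrsim m_l^{-2}.\tag{4.5}$$
Also $\omega_l(i+1)=-U_l\omega_l(i)$, where $U_l$ is orthogonal and $\langle U_lv,v\rangle\ge\|v\|^2/2$. The number $\chi_l=1-\langle\omega_l(i),\omega_l(i+1)\rangle$ does not depend on $i$.

Define $\varepsilon_0,\dots,\varepsilon_R$ and positive $\theta_1,\dots,\theta_R$ by
$$L_l\varepsilon_l=M_l\varepsilon_{l-1},\qquad\varepsilon_j+\tau_{j+1}w_{j+1}\chi_{j+1}=\varepsilon\Bigl(1+\sum_{l\le j}\theta_l^2+\tau_{j+1}^2\Bigr)\quad(0\le j\le R).\tag{4.6}$$
The case $j=0$ determines $\varepsilon_0$. Subtracting consecutive cases gives $\sigma/2\le\theta_l^2\le2\sigma$.

*Step 2. The cuts.* A *word of level $j\le R$* is an integer tuple $\mathbf i=(i_0,\dots,i_j)$ such that
$$k_l:=L_l\lfloor i_{l-1}/M_l\rfloor-i_l\in\{0,\dots,L_l-1\}\qquad(1\le l\le j).$$
Order the words lexicographically, with each word preceding its extensions. The *address* of $\mathbf i$ is $(i_0\bmod M_1,\dots,i_{j-1}\bmod M_j)$. By induction on $j$, the last entry maps the words with a given address increasingly and bijectively onto $\mathbb Z$. Put
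$$V(\mathbf i)=\varepsilon_0i_0-\sum_{l=1}^j\varepsilon_lk_l=\varepsilon_ji_j+\sum_{l<j}\varepsilon_l\,(i_l\bmod M_{l+1}).$$
The cut belonging to $\mathbf i$ is
$$h-\sum_{l\le j}\theta_ls_l+\tau_{j+1}s_{j+1}\ge1+V(\mathbf i),\qquad s_l=\langle\omega_l(i_{l-1}),y_l\rangle-w_l.\tag{4.7}$$
It depends only on the address and the last entry. Let $C$ be the intersection of the cuts up to and including the word $(0)$. The run uses the subsequent words with $i_0<1/\varepsilon$.

*Step 3. The points.* We describe the point reached after a word $\mathbf i$ of level $j$. If $j<R$, extend $\mathbf i$ to $(i_0,\dots,i_R)$ by setting $k_{j+1}=L_{j+1}$ and $k_l=0$ for $l>j+1$.

Each prefix of the extended tuple has the same last entry as the most recent word with its address. For levels at most $j$ this is clear. At level $j+1$ it holds because the next word has this address and last entry $i_{j+1}+1$. At higher levels it holds because all extensions of the preceding word with that address have already occurred.

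Take $y_l=(w_l+s_l)\omega_l(i_{l-1})$, and determine $h,s_1,\dots,s_R$ by equality in (4.7) for all $R+1$ prefixes. This gives
$$h=1+\varepsilon_0i_0-\tau_1s_1,\qquad(\theta_l+\tau_l)s_l=\varepsilon_lk_l+\tau_{l+1}s_{l+1}.\tag{4.8}$$
In particular $0\le s_l\lesssim\varepsilon M_l$, $s_l\le w_l$ and $h\ge1/2$, and the point has norm at most $5/2$.

Let $j^*$ be the largest $l$ with $k_l\ge1$, or $0$ if there is none. The next word is $(i_0,\dots,i_{j^*-1},i_{j^*}+1)$. By (4.8),
$$s_l=0\ \text{ for }l>j^*,\qquad\theta_{j^*}s_{j^*}\ge\varepsilon/2\ \text{ if }j^*\ge1.\tag{4.9}$$
So the next cut is violated by $\varepsilon_{j^*}+\tau_{j^*+1}w_{j^*+1}\chi_{j^*+1}$. Condition (i) follows from (4.6).

*Step 4. Feasibility and minimality.* Let $\mathbf i'$ be a word that has already occurred. Suppose first that its address is that of one of our prefixes. Then either its cut is the active one, or its value $V$ is smaller by at least $\varepsilon_0$ while the left side of (4.7) changes by at most $4\sigma^2\varepsilon$. In both cases the cut holds.

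Otherwise, let $l$ be least with $i_{l-1}'\not\equiv i_{l-1}\pmod{M_l}$. Then
$$V(\mathbf i')\le V(i_0',\dots,i_{l-1}')\le V(i_0,\dots,i_{l-1}).$$
Compare the cut of $\mathbf i'$ with the active cut of level $l-1$. By (4.5), the change of direction at level $l$ increases the left side by $\gtrsim w_l/m_l^2=K\varepsilon M_l$. All other terms decrease it by at most $O(\varepsilon M_l)$. So the cut holds if $K$ is large.

Now expand the point in the $R+1$ active normals $(1,-g)$, and let $B_l$ be the sum of the coefficients of levels at least $l$. Then
$$B_0=h,\qquad B_l=\frac{\tau_lB_{l-1}-w_l-s_l}{\theta_l+\tau_l}.$$
Since $m_l\cdot m_1\cdots m_l=m^{2^R}$, a small $c_2$ ensures that $8w_l\le\tau_1\cdots\tau_l$ for every $l$. Induction gives $\tau_1\cdots\tau_l/2\le B_l\le B_{l-1}$. All coefficients are therefore nonnegative, and the point has least norm.

*Step 5. Condition (ii).* Take two points whose next cuts have levels $j\le j'$ and slopes $g,g'$. For $l\le j$, write $y_l=\rho\omega$ and $y_l'=\rho'\omega'$ with unit vectors $\omega,\omega'$. Then
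$$\langle y_l-y_l',g_l-g_l'\rangle=\tfrac12\theta_l(\rho+\rho')\|\omega-\omega'\|^2\ge10\varepsilon\|g_l-g_l'\|^2.$$
If $j=j'<R$, the only other contribution comes from $l=j+1$. There $g_l=(\tau_l/w_l)U_ly_l$, and likewise for $g_l'$, so the required inequality holds again.

If $j<j'$, then $\|y_l\|=w_l$ for $l>j$. Hence $\langle y_l'-y_l,g_l'\rangle\ge\theta_ls_l'$ for $j<l\le j'$, and by (4.9) these terms sum to at least $\varepsilon/2$. The remaining terms, which involve $\tau_{j+1}$ or $\tau_{j'+1}$, have total modulus at most $6\sigma^2\varepsilon$. So the levels above $j$ contribute at least $\varepsilon/3$ to the left side of (ii), and at most $50R\sigma\varepsilon<\varepsilon/3$ to the right side.

Lemma 2.5 now gives
$$N_d(\varepsilon/4)\gtrsim\varepsilon^{-1}L_1\cdots L_R\gtrsim\varepsilon^{-1}m^{q(2^R-1)}.$$
This is the asserted bound, and it extends to all small $\varepsilon$ as before. Finally, take $R=\lceil\log_2d\rceil$ and $q=\lfloor(d-1)/(2R)\rfloor$. Then $2-\gamma\le2/(q+2)+2^{-R}=O(\log d/d)$. □

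## 5. Application to Nonexpansive Mappings

Let $N_d^*(\varepsilon)$ be the largest $N$ for which some run of (1.1) in $\mathbb R^d$, with $S$ nonexpansive and $\operatorname{Fix}S\ne\emptyset$, satisfies
$$\|x_n-Sx_n\|>\varepsilon\operatorname{dist}(x_0,\operatorname{Fix}S)\quad\text{for every }n\le N.$$

**Theorem 5.1.** *Theorem 3.1, Proposition 3.2 and Theorems 4.1 and 4.2 hold with $N_d^*$ in place of $N_d$. In particular, $N_3^*(\varepsilon)=\varepsilon^{-6/5+o(1)}$.*

*Proof.* The proofs of the upper bounds apply without change to the mapping $SP_C$, with $\alpha_n=0$, $u_n=Sx_n$ and $F=\operatorname{Fix}S$. With zero weights, the runs of Lemma 2.5 are runs of (1.1) for the nonexpansive mapping $\frac12\bigl(I+P_C(I-\frac25A)\bigr)$ of $C$, whose fixed point set is $\mathrm{VI}(C,A)$. □

Thus, in the worst case, the shrinking projection method matches the $O(\varepsilon^{-1})$ bound for Halpern's iteration [4] up to a logarithm in the plane. In every dimension $d\ge3$ it is slower by a power of $\varepsilon$.
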